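\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Xbf}{\mathbf{X}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eHS}{\mathrm{HS_X}}
\newcommand{\logHS}{\mathrm{logHS}}
\newcommand{\aiHS}{\mathrm{aiHS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Estimation of Riemannian distances between Gaussian processes\\ via one joint covariance operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of H\`a Quang Minh's theorem that the Log-Hilbert-Schmidt and affine-invariant Riemannian distances between two centered Gaussian processes can be estimated at dimension-independent rates from sample covariance operators, finite covariance matrices, or finite samples. We write each squared distance as a function of one positive operator, the joint covariance operator of the two kernels, and bound the derivative of this function. The hypotheses are no stronger than the original ones and the error bounds are no larger. For covariance matrices, the dependence on the regularization parameter $\gamma$ improves from $\gamma^{-3}$ and $\gamma^{-8}$, respectively, to $\gamma^{-2}$.
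\end{abstract}

\section{Introduction}

This work concerns the Log-Hilbert-Schmidt distance \cite{MSM} and the affine-invariant Riemannian distance \cite{Larotonda} between the regularized covariance operators of two Gaussian processes. Minh \cite{Minh} proved that both can be estimated from finite data, with errors that are \emph{dimension-independent}. Our purpose is to simplify the proof.

The central step compares two integral operators on $\Lc^2(T,\nu)$ with two random matrices on $\R^m$. For the spectrum of one kernel, Rosasco, Belkin and De Vito \cite{RBD} make this comparison inside the reproducing kernel Hilbert space (RKHS). For two kernels, Minh adds the RKHS cross-covariance operator. He used this method for the Sinkhorn divergence \cite{MinhW}, for the present distances \cite{Minh}, and later for the Kullback-Leibler and R\'enyi divergences \cite{MinhKL}.

The proof in \cite{Minh}, the only earlier one that we know, expands each distance in three RKHS operators and follows their errors through the expansion term by term. In the affine-invariant case, this involves the logarithm of a non-self-adjoint block operator, which is handled by the Dunford-Riesz calculus. Continuity of the Log-Hilbert-Schmidt distance is obtained as a limit of Kittaneh-Kosaki inequalities for fractional powers.

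\medskip
\noindent{\bf Contributions of this work.} We keep Minh's three operators, but treat them as the blocks of one positive operator $\Sigma$, a joint covariance operator as in \cite{Baker}.
\begin{enumerate}
\item One polar decomposition shows, for both distances, that the squared distance and its estimate are values of the same function $F$, at $\Sigma$ and at its empirical version (Proposition~\ref{prop:representation}).
\item The derivative of $F$ at $\Sigma$ is bounded by a numerical multiple of $\|\Sigma\|_{\HS}$ (Proposition~\ref{prop:lipschitz}). A single concentration estimate then gives the main result, Theorem~\ref{thm:matrices}, with a better dependence on $\gamma$. No non-self-adjoint logarithm and no union bound over blocks is needed.
\item Continuity of the distances follows from two scalar inequalities (Theorem~\ref{thm:continuity}). This yields the remaining estimation results, Theorems~\ref{thm:operators} and~\ref{thm:samples}.
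\end{enumerate}
No result of \cite{Minh} is assumed. Beyond basic facts on operators and Gaussian vectors, we use the triangle inequality for the two distances and the inequalities of McDiarmid and Bernstein.

\section{Gaussian processes and their covariance operators}

We make the following assumptions throughout.
\begin{enumerate}
\item[{\bf A1}] $T$ is a $\sigma$-compact metric space with a Borel probability measure $\nu$.
\item[{\bf A2}] For $i=1,2$, $\xi^i$ is a measurable centered Gaussian process on $T$. Its covariance function $K^i$ is continuous and $\int_T K^i(x,x)\,d\nu(x)\le\kappa_i^2$, where $\kappa_i>0$.
\end{enumerate}
Then $\xi^i$ is a centered Gaussian vector in $\Lc^2(T,\nu)$ \cite{RC}, with covariance operator
\[
(C_{K^i}f)(x)=\int_TK^i(x,y)f(y)\,d\nu(y),\qquad \tr C_{K^i}\le\kappa_i^2 .
\]
The RKHS $\Hc_{K^i}$ is separable, and $K^i_x=K^i(x,\cdot)$ satisfies $\la K^i_x,K^i_y\ra=K^i(x,y)$. When points of $T$ are sampled, we also assume, as in \cite{Minh}, that the kernels are bounded:
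\begin{enumerate}
\item[{\bf A3}] $\sup_{x\in T}K^i(x,x)\le\kappa_i^2$ for $i=1,2$.
\end{enumerate}

\section{Riemannian distances and their continuity}

Let $\Hc$ be a separable real Hilbert space. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\HS}$ for the Hilbert-Schmidt norm. Consider positive invertible operators of the form $\gamma I+A$, with $\gamma>0$ and $A$ self-adjoint and Hilbert-Schmidt. On this set,
\[
d_{\logHS}(X,Y)=\|\log X-\log Y\|_{\eHS},\qquad
d_{\aiHS}(X,Y)=\|\log(Y^{-1/2}XY^{-1/2})\|_{\eHS}
\]
are metrics \cite{MSM,Larotonda}, where $\|\beta I+A\|_{\eHS}^2=\beta^2+\|A\|_{\HS}^2$. If $\dim\Hc<\infty$, the Frobenius norm is used instead, giving the Log-Euclidean and affine-invariant metrics on matrices. If $X$ and $Y$ have the same scalar part $\gamma I$, both formulas involve only the ordinary Hilbert-Schmidt norm.

Below, $d$ denotes either metric, and
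\[
D_\gamma(A,B)=d(\gamma I+A,\gamma I+B)=D_1(A/\gamma,B/\gamma).
\]

\begin{theorem}[\textbf{Continuity in the Hilbert-Schmidt norm}]\label{thm:continuity}
For $i=1,2$, let $\gamma_i,M_i>0$, and let $A_i,B_i$ be self-adjoint Hilbert-Schmidt operators such that $X_i=\gamma_iI+A_i\ge M_iI$ and $Y_i=\gamma_iI+B_i\ge M_iI$. Then
\[
d(X_i,Y_i)\le\frac{\|A_i-B_i\|_{\HS}}{M_i},\qquad
|d(X_1,X_2)-d(Y_1,Y_2)|\le\sum_{i=1}^2\frac{\|A_i-B_i\|_{\HS}}{M_i}.
\]
\end{theorem}

If $A_i,B_i\ge0$, one can take $M_i=\gamma_i$. If $X_i\ge MI$ and $\|A_i-B_i\|<\epsilon<M$, one can take $M_i=M-\epsilon$. These choices give the convergence and approximation inequalities of \cite[Section 3.1]{Minh}.

\section{Estimation of the distances}

Fix $\gamma>0$. The quantity to be estimated is $D_\gamma(C_{K^1},C_{K^2})$. For $0<\delta<1$ and $m\ge1$, put
\[
a_i=\frac{\kappa_i^2}{\gamma},\qquad a=a_1+a_2,\qquad
\eta_m(\delta)=\frac{2\log(6/\delta)}{m}+\sqrt{\frac{2\log(6/\delta)}{m}} .
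\]
Let $c=3/2$ if $d=d_{\logHS}$, and $c=1$ if $d=d_{\aiHS}$.

\subsection{Estimation from sample covariance operators}

Let $\xi^i_1,\dots,\xi^i_N$ be independent copies of $\xi^i$, and let $\hat C_i=\frac1N\sum_{k=1}^N\xi^i_k\otimes\xi^i_k$.

\begin{theorem}[\textbf{Estimation from sample covariance operators}]\label{thm:operators}
Under A1--A2, with probability at least $1-\delta$,
\[
\left|D_\gamma(\hat C_1,\hat C_2)-D_\gamma(C_{K^1},C_{K^2})\right|\le a\sqrt{\frac{2}{N\delta}} .
\]
\end{theorem}

The corresponding bounds in \cite[Section 4.1]{Minh} are at least $4\sqrt3\,a/(\sqrt N\delta)$.

\subsection{Estimation from finite covariance matrices}

Assume A1--A3. Let $\Xbf=(x_j)_{j=1}^m$ consist of independent points with law $\nu$, and let $K^i[\Xbf]$ be the matrix $(K^i(x_j,x_k))_{j,k=1}^m$.

\medskip
\noindent{\bf The joint covariance operator.} Let $\Hc=\Hc_{K^1}\oplus\Hc_{K^2}$, with orthogonal projections $P_1,P_2$ onto the summands. The feature map $\Phi(x)=\gamma^{-1/2}(K^1_x,K^2_x)$ satisfies $\|\Phi(x)\|^2\le a$. Define
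\[
\Sigma=\int_T\Phi(x)\otimes\Phi(x)\,d\nu(x),\qquad
\Sigma_{\Xbf}=\frac1m\sum_{j=1}^m\Phi(x_j)\otimes\Phi(x_j).
\]
Both are positive trace class operators on $\Hc$. For any such operator $L$, set
\[
F(L)=D_1\big(L^{1/2}P_1L^{1/2},\,L^{1/2}P_2L^{1/2}\big)^2 .
\]

\begin{proposition}[\textbf{Distances via the joint covariance operator}]\label{prop:representation}
We have
\[
D_\gamma(C_{K^1},C_{K^2})^2=F(\Sigma),\qquad
D_\gamma\big(\tfrac1mK^1[\Xbf],\tfrac1mK^2[\Xbf]\big)^2=F(\Sigma_{\Xbf}).
\]
\end{proposition}

To keep the numerical constants small, we measure a self-adjoint Hilbert-Schmidt operator $\Delta$ by testing it against positive operators only:
\[
\|\Delta\|_+=\sup\{|\tr(\Gamma\Delta)|:\ \Gamma\ge0,\ \|\Gamma\|_{\HS}\le1\}.
\]
This norm satisfies $\|\Delta\|_+\le\|\Delta\|_{\HS}\le\sqrt2\,\|\Delta\|_+$. For the second inequality, take $\Gamma$ proportional to the positive or the negative part of $\Delta$.

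\begin{proposition}[\textbf{Lipschitz bound}]\label{prop:lipschitz}
For positive trace class operators $L_0,L_1$ on $\Hc$,
\[
|F(L_1)-F(L_0)|\le c\,\big(\|L_0\|_{\HS}+\|L_1\|_{\HS}\big)\,\|L_1-L_0\|_+ .
\]
\end{proposition}

\begin{proposition}[\textbf{Concentration}]\label{prop:concentration}
With probability at least $1-\delta$,
\[
\big(\|\Sigma\|_{\HS}+\|\Sigma_{\Xbf}\|_{\HS}\big)\,\|\Sigma_{\Xbf}-\Sigma\|_+\le a^2\eta_m(\delta).
\]
\end{proposition}

The main result is an immediate consequence of these three propositions.

\begin{theorem}[\textbf{Estimation from finite covariance matrices}]\label{thm:matrices}
Under A1--A3, with probability at least $1-\delta$,
\[
\left|D_\gamma\big(\tfrac1mK^1[\Xbf],\tfrac1mK^2[\Xbf]\big)^2-D_\gamma(C_{K^1},C_{K^2})^2\right|
\le c\,a^2\eta_m(\delta)=\frac{c\,(\kappa_1^2+\kappa_2^2)^2}{\gamma^2}\,\eta_m(\delta).
\]
\end{theorem}

\noindent{\bf Comparison with the earlier bounds.} In our notation, the bounds stated in \cite[Section 4.2]{Minh} for $d_{\logHS}$ and $d_{\aiHS}$ are, respectively,
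\begin{align}
&2(a_1^2+a_2^2)\,\eta_m(\delta)+2a_1a_2(1+a/2)\,\eta_m(\delta/4),\label{eq:old-log}\\
&(1+a_1)^3\big[(\sqrt{a_1}+\sqrt{a_2})^2+a_1a_2\big]\big(\sqrt{a_1}+\sqrt{a_2}+a_1\sqrt{a_2}\big)^2\,\eta_m(\delta).\label{eq:old-ai}
\end{align}
Now $2(a_1^2+a_1a_2+a_2^2)=\frac32a^2+\frac12(a_1-a_2)^2$ and $(\sqrt{a_1}+\sqrt{a_2})^4\ge a^2$. Hence Theorem~\ref{thm:matrices} implies both bounds for all values of the parameters. As $\gamma\to0$, they grow like $\gamma^{-3}$ and $\gamma^{-8}$.

\begin{remark}
The affine-invariant statement in \cite{Minh} lists only the hypotheses up to $\int K^i(x,x)^2d\nu\le\kappa_i^4$. However, boundedness is assumed earlier in that subsection and is used in the proof. It cannot be omitted. Take $T=\{0,1\}$, $\nu(\{1\})=m^{-2}$, $K^1=0$, $K^2(x,y)=mxy$ and $\gamma=\kappa_1=\kappa_2=1$. With probability at least $1/(m+1)$, some $x_j$ equals $1$, and the error is then at least $\log^22-m^{-2}$. On the other hand, $\eta_m(m^{-2})\to0$.
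\end{remark}

\subsection{Estimation from finite samples}

Finally, let the paths $\xi^i_k$ be independent of $\Xbf$ and observed only at these points. Put $z^i_k=(\xi^i_k(x_j))_{j=1}^m\in\R^m$ and $\hat K^i[\Xbf]=\frac1N\sum_{k=1}^Nz^i_k(z^i_k)^{\top}$.

\begin{theorem}[\textbf{Estimation from finite samples}]\label{thm:samples}
Under A1--A3, with probability at least $1-\delta$ over the points and the paths,
\[
\left|D_\gamma\big(\tfrac1m\hat K^1[\Xbf],\tfrac1m\hat K^2[\Xbf]\big)-D_\gamma(C_{K^1},C_{K^2})\right|
\le\frac{2a}{\sqrt{N\delta}}+a\sqrt{c\,\eta_m(\delta/2)} .
\]
\end{theorem}

The bound in \cite[Section 4.3]{Minh}, written out there for $d_{\logHS}$, is $8\sqrt3\,a/(\sqrt N\delta)$ plus the square root of \eqref{eq:old-log} at $\delta/2$. Each of our two terms is at most the corresponding term there.

\section{Proofs of main results}

\subsection{Proof of continuity}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:continuity}}]
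By the triangle inequality, it suffices to prove the first bound. We drop the index $i$.

For $d_{\logHS}$, we use the classical argument for Lipschitz functions in the Hilbert-Schmidt norm. Let $(u_j)$, $(v_k)$ be orthonormal eigenbases of $X$, $Y$, with eigenvalues $\lambda_j,\mu_k\ge M$. Then
\[
\|\log X-\log Y\|_{\HS}^2=\sum_{j,k}(\log\lambda_j-\log\mu_k)^2\la u_j,v_k\ra^2
\le\sum_{j,k}\frac{(\lambda_j-\mu_k)^2}{M^2}\la u_j,v_k\ra^2=\frac{\|X-Y\|_{\HS}^2}{M^2}.
\]
For $d_{\aiHS}$, note that $|y|\le2|\sinh(y/2)|$ gives $\log^2w\le(w-1)^2/w$ for $w>0$. With $W=Y^{-1/2}XY^{-1/2}$,
\[
\|\log W\|_{\HS}^2\le\tr[(W-I)W^{-1}(W-I)]=\|X^{-1/2}(X-Y)Y^{-1/2}\|_{\HS}^2\le\frac{\|X-Y\|_{\HS}^2}{M^2}.\qedhere
\]
\end{proof}

\subsection{Proofs for finite covariance matrices}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:representation}}]
Define $V:\Hc\to\Lc^2(T,\nu)$ by $(Vf)(x)=\la f,\Phi(x)\ra$. Then $V^*g=\int g\,\Phi\,d\nu$, so $V^*V=\Sigma$ and $VP_iV^*=C_{K^i}/\gamma$. The polar decomposition $V=U\Sigma^{1/2}$ gives
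\[
C_{K^i}/\gamma=U\big(\Sigma^{1/2}P_i\Sigma^{1/2}\big)U^*,\qquad i=1,2.
\]
Here $U$ is unitary from the closure of the range of $\Sigma^{1/2}$ onto that of $V$. The two pairs of operators vanish on the respective orthogonal complements, which therefore contribute nothing to $D_1$. Since $D_1$ is invariant under simultaneous unitary conjugation, the first identity follows.

For the second, argue in the same way with $V:\Hc\to\R^m$, $Vf=m^{-1/2}(\la f,\Phi(x_j)\ra)_{j=1}^m$. Now $V^*V=\Sigma_{\Xbf}$ and $VP_iV^*=K^i[\Xbf]/(m\gamma)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:lipschitz}}]
Let $\Delta=L_1-L_0$, $L=L_0+t\Delta$ for $0\le t\le1$, and $S=L^{1/2}$. Write $F=F(L)$, and let a dot denote $d/dt$. We show that
\begin{equation}\label{eq:derivative}
|\dot F|\le2c\,\|L\|_{\HS}\|\Delta\|_+ .
\end{equation}
The proposition follows by integration, since $\|L\|_{\HS}\le(1-t)\|L_0\|_{\HS}+t\|L_1\|_{\HS}$. In both cases below, cyclicity of the trace removes the square roots before we differentiate.

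\medskip
\noindent(i) \emph{The Log-Hilbert-Schmidt distance.} As in \cite{Minh}, we use $\log(1+x)=\int_0^1x(1+rx)^{-1}dr$. Put $S_i=SP_i$, so that $S_i^*S_i=P_iLP_i$, and let
\[
G_i=\int_0^1P_i(I+rP_iLP_i)^{-1}P_i\,dr,\qquad G=G_1-G_2 .
\]
Since $0\le G_i\le P_i$, we have $\|G\|\le1$. Since $S_i(I+rS_i^*S_i)^{-1}=(I+rS_iS_i^*)^{-1}S_i$, we have $SG_iS=\log(I+SP_iS)$. Consequently
\[
F=\|SGS\|_{\HS}^2=\tr(GLGL)\le\|L\|_{\HS}^2 .
\]
The operator $G$ is continuously differentiable in $t$, and
\begin{equation}\label{eq:log-derivative}
\dot F=2\tr(GLG\,\Delta)+2\tr(SGS\cdot S\dot GS).
\end{equation}
As $GLG\ge0$, the first term is at most $2\|L\|_{\HS}\|\Delta\|_+$ in absolute value. For the second, differentiation of the inverse gives
\[
S\dot G_iS=-\int_0^1B_{i,r}(P_i\Delta P_i)B_{i,r}^*\,dr,\qquad B_{i,r}=\sqrt r\,S_i(I+rS_i^*S_i)^{-1}.
\]
Here $\|B_{i,r}\|^2\le\sup_{x\ge0}x/(1+x)^2=1/4$. Thus
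\[
\|S\dot GS\|_{\HS}\le\tfrac14\big(\|P_1\Delta P_1\|_{\HS}+\|P_2\Delta P_2\|_{\HS}\big)\le\tfrac{\sqrt2}{4}\|\Delta\|_{\HS}\le\tfrac12\|\Delta\|_+ .
\]
The second term of \eqref{eq:log-derivative} is therefore at most $\|L\|_{\HS}\|\Delta\|_+$ in absolute value. This proves \eqref{eq:derivative} with $c=3/2$.

\medskip
\noindent(ii) \emph{The affine-invariant distance.} We use a Cayley transform, as in Siegel's distance formula \cite{Siegel}. Put
\[
J=P_1-P_2,\qquad E=(I+L/2)^{-1},\qquad \Theta=I-E=EL/2,\qquad Q=\Theta^{1/2}J\Theta^{1/2}.
\]
The operators $X=I+SP_1S$ and $Y=I+SP_2S$ equal $E^{-1}\pm SJS/2=E^{-1/2}(I\pm Q)E^{-1/2}$. Hence $Y^{-1/2}XY^{-1/2}$ is similar to $(I-Q)^{-1}(I+Q)$. Writing $f(q)=\log^2\frac{1+q}{1-q}=\sum_{k\ge1}b_kq^{2k}$ for $|q|<1$, we obtain
\[
F=\tr f(Q)=\sum_{k\ge1}b_k\tr\big[(J\Theta)^{2k}\big].
\]
The operator $\Theta$ is continuously differentiable in trace norm, with $\dot\Theta=\frac12E\Delta E$, and $\sup_t\|\Theta\|<1$. So the series may be differentiated term by term. Since $(J\Theta)^{2k-1}=J\Theta^{1/2}Q^{2k-2}\Theta^{1/2}$, this gives
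\[
\dot F=\sum_{k\ge1}2kb_k\tr\big[(J\Theta)^{2k-1}J\dot\Theta\big]=\tr(\Gamma\Delta),\qquad
\Gamma=\tfrac12Zg(Q)Z^*,
\]
where $Z=EJ\Theta^{1/2}$ and
\[
0\le g(q)=\frac{f'(q)}{q}=\frac{8}{1-q^2}\sum_{k\ge0}\frac{q^{2k}}{2k+1}\le\frac{8}{(1-q^2)^2}.
\]
With $R=(I-Q^2)^{-1}\ge I$, it follows that $0\le\Gamma\le4(ZR)(ZR)^*$.

From $E^2\le E=I-\Theta$ and $J^2=I$ we get $Z^*Z\le\Theta-Q^2=R^{-1}-E$. Therefore
\[
(ZR)^*(ZR)\le R-RER\le E^{-1}-R\le E^{-1}-I=L/2,
\]
where the second inequality is $(R-E^{-1})E(R-E^{-1})\ge0$. The Hilbert-Schmidt norm is monotone on positive operators, and it takes the same value at $(ZR)(ZR)^*$ and $(ZR)^*(ZR)$. Thus $\|\Gamma\|_{\HS}\le2\|L\|_{\HS}$. As $\Gamma\ge0$, this proves \eqref{eq:derivative} with $c=1$.
\end{proof}

For Proposition~\ref{prop:concentration}, we recall two standard inequalities.

\emph{McDiarmid's inequality} \cite{McDiarmid}. Let $\psi$ be a function of $m$ independent variables that changes by at most $1/m$ when one variable is changed. Then, with probability at least $1-\delta$,
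\begin{equation}\label{eq:mcdiarmid}
\psi\le\bE\psi+\sqrt{\log(1/\delta)/(2m)} .
\end{equation}

\emph{Bernstein's inequality in Hilbert space.} Let $\zeta_1,\dots,\zeta_m$ be independent centered vectors in a separable Hilbert space, with $\|\zeta_j\|\le M$ and $\bE\|\zeta_j\|^2\le v$. Then, for $\tau>0$,
\begin{equation}\label{eq:bernstein}
\bP\Big(\Big\|\frac1m\sum_{j=1}^m\zeta_j\Big\|\ge\tau\Big)\le2\exp\Big(-\frac{m\tau^2}{2(v+M\tau/3)}\Big).
\end{equation}
This is \cite[Theorem 3.4]{Pinelis} combined with $(1+x)\log(1+x)-x\ge x^2/(2+2x/3)$.

Either inequality gives the proposition at once up to a numerical factor. The two cases below serve only to make that factor equal to $1$.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:concentration}}]
After rescaling $\Phi$, we may assume $a=1$. Put
\[
s=\|\Sigma\|_{\HS}\le1,\quad \hat s=\|\Sigma_{\Xbf}\|_{\HS}\le1,\quad \psi=\|\Sigma_{\Xbf}-\Sigma\|_+,\quad u=\sqrt{2\log(6/\delta)/m}.
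\]
We must bound $(s+\hat s)\psi$ by $u+u^2$. The centered operators $\zeta_j=\Phi(x_j)\otimes\Phi(x_j)-\Sigma$ satisfy
\[
\|\zeta_j\|_{\HS}^2=\|\Phi(x_j)\|^4-2\la\Phi(x_j),\Sigma\Phi(x_j)\ra+s^2\le2,\qquad
\bE\|\zeta_j\|_{\HS}^2\le\sigma^2:=1-s^2 .
\]

Suppose that $s^2>3/4$. Apply \eqref{eq:bernstein} with $v=1/4$, $M=3/2$ and $\tau=(u+u^2)/2$. Since $\tau^2/(v+M\tau/3)=u^2(1+u)^2/(1+u+u^2)\ge u^2$, we have $\psi\le\tau$ with probability at least $1-\delta/3$. On this event, $(s+\hat s)\psi\le2\tau=u+u^2$.

Suppose that $s^2\le3/4$. For each $\Gamma$ in the definition of $\|\cdot\|_+$, we have $\la\Phi(x),\Gamma\Phi(x)\ra\in[0,1]$. So changing one $x_j$ changes $\psi$ by at most $1/m$. Also $\bE\psi\le(\bE\|\Sigma_{\Xbf}-\Sigma\|_{\HS}^2)^{1/2}\le\sigma/\sqrt m$. With $\ell=\log(1/\delta)$, inequality \eqref{eq:mcdiarmid} gives $\sqrt m\,\psi\le\sigma+\sqrt{\ell/2}$ with probability at least $1-\delta$. On this event, the Cauchy-Schwarz inequality and $4s^2\le3<2\log6$ give
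\[
2s\psi\le\frac{\sigma\cdot2s+s\cdot\sqrt{2\ell}}{\sqrt m}\le\sqrt{\frac{4s^2+2\ell}{m}}\le u,\qquad
\psi^2\le\frac{2+\ell}{m}\le u^2 .
\]
Finally, $\hat s^2=\tr(\Sigma_{\Xbf}\Sigma)+\tr[\Sigma_{\Xbf}(\Sigma_{\Xbf}-\Sigma)]\le\hat s(s+\psi)$. Hence $\hat s\le s+\psi$, and $(s+\hat s)\psi\le2s\psi+\psi^2\le u+u^2$.
\end{proof}

\subsection{Proofs for sample covariance operators and finite samples}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:operators}}]
Let $\xi$ be a centered Gaussian vector in a separable Hilbert space, with covariance operator $C$. Expansion in an eigenbasis of $C$ gives $\bE\|\xi\|^4=(\tr C)^2+2\|C\|_{\HS}^2$. The sample covariance operator $\hat C$ of $N$ independent copies thus satisfies
\[
\bE\|\hat C-C\|_{\HS}^2=\frac{\bE\|\xi\|^4-\|C\|_{\HS}^2}{N}\le\frac{2(\tr C)^2}{N}.
\]
By Theorem~\ref{thm:continuity}, the estimation error is at most $\gamma^{-1}\sum_i\|\hat C_i-C_{K^i}\|_{\HS}$. By Minkowski's inequality, its second moment is at most $2a^2/N$. Markov's inequality completes the proof.
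\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:samples}}]
Given $\Xbf$, the vectors $m^{-1/2}z^i_k$, $1\le k\le N$, are independent and centered Gaussian. Their covariance matrix $\frac1mK^i[\Xbf]$ has trace at most $\kappa_i^2$. The preceding proof, applied in $\R^m$, shows that for every fixed $\Xbf$, with probability at least $1-\delta/2$,
\[
\left|D_\gamma\big(\tfrac1m\hat K^1[\Xbf],\tfrac1m\hat K^2[\Xbf]\big)-D_\gamma\big(\tfrac1mK^1[\Xbf],\tfrac1mK^2[\Xbf]\big)\right|\le\frac{2a}{\sqrt{N\delta}} .
\]
By Theorem~\ref{thm:matrices} and $|x-y|^2\le|x^2-y^2|$ for $x,y\ge0$, with probability at least $1-\delta/2$,
\[
\left|D_\gamma\big(\tfrac1mK^1[\Xbf],\tfrac1mK^2[\Xbf]\big)-D_\gamma(C_{K^1},C_{K^2})\right|\le a\sqrt{c\,\eta_m(\delta/2)} .
\]
Both bounds hold with probability at least $1-\delta$, and their sum gives the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{MSM}
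Minh HQ, San Biagio M, Murino V.
Log-Hilbert-Schmidt metric between positive definite operators on Hilbert spaces.
In: Advances in Neural Information Processing Systems 27; 2014. p.~388--396.

\bibitem{Larotonda}
Larotonda G.
Nonpositive curvature: a geometrical approach to Hilbert-Schmidt operators.
Differential Geometry and its Applications 2007;25:679--700.

\bibitem{Minh}
Minh HQ.
Estimation of Riemannian distances between covariance operators and Gaussian processes.
arXiv:2108.11683, 2021.

\bibitem{RBD}
Rosasco L, Belkin M, De Vito E.
On learning with integral operators.
Journal of Machine Learning Research 2010;11:905--934.

\bibitem{MinhW}
Minh HQ.
Finite sample approximations of exact and entropic Wasserstein distances between covariance operators and Gaussian processes.
arXiv:2104.12368, 2021.

\bibitem{MinhKL}
Minh HQ.
Kullback-Leibler and R\'enyi divergences in reproducing kernel Hilbert space and Gaussian process settings.
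arXiv:2207.08406, 2022.

\bibitem{Baker}
Baker CR.
Joint measures and cross-covariance operators.
Transactions of the American Mathematical Society 1973;186:273--289.

\bibitem{RC}
Rajput B, Cambanis S.
Gaussian processes and Gaussian measures.
Annals of Mathematical Statistics 1972;43:1944--1952.

\bibitem{Siegel}
Siegel CL.
Symplectic geometry.
American Journal of Mathematics 1943;65:1--86.

\bibitem{McDiarmid}
McDiarmid C.
On the method of bounded differences.
In: Surveys in Combinatorics, 1989. Cambridge University Press; 1989. p.~148--188.

\bibitem{Pinelis}
Pinelis I.
Optimum bounds for the distributions of martingales in Banach spaces.
Annals of Probability 1994;22:1679--1706. arXiv:1208.2200.

\end{thebibliography}

\end{document}
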